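# A Short Proof of the PAC-Bayes Bounds for Sample-Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Awasthi, Kale, Karp and Mohri (2020), which provides PAC-Bayes guarantees for arbitrary sample-dependent priors in terms of infinite-Rényi and $\ell_1$ covering numbers. The proof covers all sample sizes and gives smaller constants. The infinite-Rényi bound follows from one inequality about exchanging a training point with an independent copy. The $\ell_1$ bound turns out to need no covering argument. The exchange inequality also yields the three refined bounds that the same paper gives for stable priors. No result on transductive learning, hypothesis set stability or max-information is used.

## 1 Introduction

A PAC-Bayes bound controls the generalization gap of a distribution $Q$ over hypotheses by its relative entropy to a prior [McAllester, 1999]. The classical argument needs the prior to be independent of the training sample $S$. Awasthi et al. [2020], henceforth AKKM, allow any prior $P_S$. Their main result, Theorem 1, pays for this freedom with a covering number of the priors generated by the subsamples of a larger sample.

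Their proof rests on a transductive bound of Foster et al. [2019]. That bound combines symmetrization in probability, concentration for sampling without replacement, and a comparison with a transductive Rademacher complexity. AKKM estimate this complexity for unions of relative entropy balls, once by Fenchel duality and once by the inequalities of Pinsker and Massart. They then take a union bound over the radius. Their Theorems 4–6, on stable priors, require a second development, based on the stability of relative entropy balls, an almost-everywhere version of McDiarmid's inequality, and the max-information theorems of Dwork et al. [2015] and Rogers et al. [2016].

We use none of these steps. Our contributions are as follows.

1. **The infinite-Rényi bound via an envelope.** We bound $P_S$ by the pointwise maximum of the priors obtained by exchanging training points with independent copies. A single exponential moment then gives the result for all $Q$ and all scales at once. The cover serves only to bound the total mass of this maximum.

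2. **The $\ell_1$ bound without covers.** We show that ordinary uniform convergence gives a stronger inequality, which involves neither the prior nor its covering number.

3. **Stable priors from the same inequality.** If each exchange is discounted by $e^{-\epsilon}$, the envelope of an $\epsilon$-stable prior is the prior itself. AKKM's Theorems 4–6 then follow with no further probabilistic argument. Their Theorem 3, on general stable families, is no longer needed for this purpose, and we do not reprove it.

**Related Work.** We know of no other published proof of AKKM's Theorem 1. The closest technique is that of exchangeable and almost exchangeable priors [Catoni, 2007, Audibert, 2004], developed further in the supersample setting by Steinke and Zakynthinou [2020], Hellström and Durisi [2020, 2021] and Grünwald et al. [2021]. Without the discount, our argument is a pared-down use of that idea, and the logarithm of the envelope's mass is a worst-case conditional maximal leakage [Issa et al., 2020]. Hellström and Durisi [2020] use this leakage to bound the gap of a single drawn hypothesis. The square-root PAC-Bayes bound of Hellström and Durisi [2021] carries a $\log m$ term and needs a further step to pass from the ghost sample to the expected loss. We remove the ghost sample by Jensen's inequality, and the same application of it handles unequal sample sizes.

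For stable priors, Rivasplata et al. [2020, Eq. (7)], following Dziugaite and Roy [2018], use max-information to give a bound of the same order as our Theorem 3 with $\gamma=0$. We therefore claim no novelty for that rate. Our Lemma 1 is related to the coordinate-by-coordinate analysis of pure differential privacy by Jung et al. [2020, Appendix D]. Its final Gaussian integration is standard [Wainwright, 2019, Theorem 2.6]. The discounted maximum is the construction behind smooth sensitivity [Nissim et al., 2007], applied here to the prior probability of each hypothesis.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z$, let $\mathcal H$ be a hypothesis set, and let $L(h,z)\in[0,1]$ be the loss. For $S=(z_1,\dots,z_m)\sim\mathcal D^m$, put
$$G_S(h)=\mathbb E_{z\sim\mathcal D}[L(h,z)]-\frac1m\sum_{i=1}^mL(h,z_i).$$
We write $\Delta(\mathcal H)$ for the distributions on $\mathcal H$, and $\langle Q,f\rangle=\mathbb E_{h\sim Q}[f(h)]$. The generalization gap of $Q$ is then $\langle Q,G_S\rangle$. Each sample $S$ determines a prior $P_S\in\Delta(\mathcal H)$. Like AKKM, we use discrete notation for $\mathcal H$ and assume measurability throughout. Appendix A.3 treats general $\mathcal H$.

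The relative entropy is $\mathsf D(Q\|P)$, and the infinite-Rényi divergence is $\mathsf D_\infty(Q\|P)=\sup_h\log\frac{Q(h)}{P(h)}$. For bounded $f$, Jensen's inequality applied to $\langle Q,\log(e^fP/Q)\rangle$ gives
$$\langle Q,f\rangle\le \mathsf D(Q\|P)+\log\langle P,e^f\rangle.\tag{1}$$

The Rademacher complexity is $\mathfrak R_m(\mathcal H)=\frac1m\mathbb E\sup_h\sum_{i=1}^m\sigma_iL(h,z_i)$, where the $\sigma_i$ are independent uniform signs. Given a second sample size $n$, set $c=\frac1m+\frac1n$. Let $w_1,\dots,w_{m+n}$ be independent weights, equal to $\frac1n$ with probability $\frac n{m+n}$ and to $-\frac1m$ otherwise. With $z_1,\dots,z_{m+n}$ drawn independently from $\mathcal D$, define
$$\overline{\mathfrak R}_{m,n}(\mathcal H)=\mathbb E\sup_{h}\sum_{i=1}^{m+n}w_iL(h,z_i).$$
AKKM's complexity $\widetilde{\mathfrak R}_{m,n}(\mathcal H)$ is the same expression with the sum in absolute value. Directly from the definitions, $0\le\overline{\mathfrak R}_{m,n}\le\widetilde{\mathfrak R}_{m,n}$ and $\overline{\mathfrak R}_{m,m}=2\mathfrak R_{2m}$.

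We cite one concentration result, and use it only for the $\ell_1$ bound. It is the inequality of McDiarmid [1989]: if changing one point of $S$ changes $\Phi(S)$ by at most $1/m$, then $\Phi(S)\le\mathbb E\Phi+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

## 3 General sample-dependent priors

We first recall AKKM's covering numbers.

**Definition 1.** *Let $\rho$ be $\mathsf D_\infty$ or the $\ell_1$ distance. A set $C\subseteq\Delta(\mathcal H)$ is an $\alpha$-cover for $U\in\mathcal Z^{m+n}$ if every $m$-point subsample $S$ of $U$ has $\rho(P_S,P)\le\alpha$ for some $P\in C$. The number $\mathcal N(\alpha,m,n,\rho)$ is the least $N$ such that every $U$ has an $\alpha$-cover of size at most $N$.*

**Theorem 1.** *Let the priors $P_S$ be arbitrary, let $m,n\ge1$, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q\in\Delta(\mathcal H)$ and $\alpha\ge0$:*
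$$\langle Q,G_S\rangle\le\sqrt{\frac{8}{\min\{m,n\}}\Big(\mathsf D(Q\|P_S)+\alpha+\log\mathcal N(\alpha,m,n,\mathsf D_\infty)+\log\tfrac{\sqrt2}{\delta}\Big)},\tag{2}$$
$$\langle Q,G_S\rangle\le\overline{\mathfrak R}_{m,n}(\mathcal H)+\sqrt c+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{3}$$

This contains AKKM's Theorem 1. Take $n=m$ and, as in their statement, $D=\max\{\mathsf D(Q\|P_S),2\}$. The right-hand sides of (2) and (3) are then, respectively,
$$O\Bigg(\sqrt{\frac{D+\alpha+\log\mathcal N(\alpha,m,m,\mathsf D_\infty)+\log\frac D\delta}{m}}\Bigg)$$
and
$$O\Bigg((\sqrt D+\alpha)\,\mathfrak R_{2m}(\mathcal H)+\sqrt{\frac{\log\mathcal N(\alpha,m,m,\ell_1)+\log\frac D\delta}{m}}\Bigg).$$
These are their two bounds. The second comparison uses only $D\ge2$, $\alpha\ge0$ and $\mathcal N\ge1$. Appendix A.1 checks that (2) and (3) also imply their explicit bounds for every $m$ and $n$.

To prove (2), let $T=(z'_1,\dots,z'_m)$ be an independent copy of $S$. Let $\tau_i$ be the map that exchanges $z_i$ and $z'_i$. It preserves the distribution of $(S,T)$. For $I\subseteq[m]$, let $S^I$ be $S$ with $z_i$ replaced by $z_i'$ for each $i\in I$.

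**Definition 2.** *For $\epsilon\ge0$ and $J\subseteq[m]$, the envelope of the priors is*
$$F_J(h)=\max_{I\subseteq J}\;e^{-\epsilon|I|}P_{S^I}(h).$$
*We write $M(k,\epsilon)$ for the supremum of its mass $\sum_hF_J(h)$ over all $S,T\in\mathcal Z^m$ and all $J$ of size $k$.*

Theorem 1 needs only $\epsilon=0$. We keep $\epsilon$ in the calculation for use in Section 4.

**Theorem 2.** *Fix $1\le k\le m$, $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ satisfies*
$$\langle Q,G_S\rangle^2\le\frac8k\Big(\mathsf D(Q\|P_S)+\log\frac{\sqrt2\,M(k,\epsilon)}{\delta}\Big)+2\epsilon^2.$$

The proof rests on the following exchange inequality.

**Lemma 1.** *Fix $h\in\mathcal H$ and $J\subseteq[m]$ of size $k\ge1$. Put $d_i=L(h,z_i')-L(h,z_i)$ and $X_J(h)=\sum_{i\in J}d_i$. If $F\ge0$ is a bounded function of $(S,T)$ with $F\circ\tau_i\le e^\epsilon F$ for all $i\in J$, then*
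$$\mathbb E\big[F\,e^{X_J(h)^2/(8k)}\big]\le\sqrt2\,e^{k\epsilon^2/4}\,\mathbb E[F].$$

*Proof.* Fix $\lambda\in\mathbb R$ and $i\in J$. Let $A\ge0$ be a bounded function such that $A':=A\circ\tau_i\le e^\epsilon A$. Since $\tau_i$ is an involution, we also have $A\le e^\epsilon A'$. Hence $A=\sqrt{AA'}\,e^{u}$ and $A'=\sqrt{AA'}\,e^{-u}$ with $|u|\le\epsilon/2$, where $u=0$ if both vanish. The map $\tau_i$ preserves the distribution and negates $d_i$, so
$$\mathbb E[Ae^{\lambda d_i}]=\tfrac12\mathbb E\big[Ae^{\lambda d_i}+A'e^{-\lambda d_i}\big]=\mathbb E\big[\sqrt{AA'}\cosh(\lambda d_i+u)\big]\le e^{\lambda^2+\epsilon^2/4}\,\mathbb E[A].\tag{4}$$
The last step uses $\cosh(x+y)\le e^{(x+y)^2/2}\le e^{x^2+y^2}$, together with $|d_i|\le1$ and $\sqrt{AA'}\le(A+A')/2$.

Since $\tau_i$ leaves $d_j$ unchanged for $j\ne i$, we may take $A$ to be $F$ times any product of the other factors $e^{\lambda d_j}$. Removing the $k$ factors one at a time gives
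$$\mathbb E\big[Fe^{\lambda X_J(h)}\big]\le e^{k\lambda^2+k\epsilon^2/4}\,\mathbb E[F].$$
Now average over a centered Gaussian $\lambda$ of variance $1/(4k)$, for which $\mathbb E e^{\lambda x}=e^{x^2/(8k)}$ and $\mathbb Ee^{k\lambda^2}=\sqrt2$. □

*Proof of Theorem 2.* Taking $I=\emptyset$ shows that $P_S(h)\le F_J(h)$. For $i\in J$, the map $\tau_i$ sends $S^I$ to $S^{I\triangle\{i\}}$, and the sizes of $I$ and $I\triangle\{i\}$ differ by one. Thus $F_J(h)$ satisfies the hypothesis of Lemma 1.

Let $J$ be a uniformly random $k$-subset of $[m]$, independent of $(S,T)$. Then $\mathbb E_{J,T}[X_J(h)]=k\,G_S(h)$. By Jensen's inequality, and then Lemma 1 for each fixed $J$ and $h$,
$$\mathbb E_S\big\langle P_S,e^{kG_S^2/8}\big\rangle\le\mathbb E_J\sum_h\mathbb E_{S,T}\big[F_J(h)\,e^{X_J(h)^2/(8k)}\big]\le\sqrt2\,e^{k\epsilon^2/4}M(k,\epsilon).\tag{5}$$
By Markov's inequality, with probability at least $1-\delta$, the quantity $\langle P_S,e^{kG_S^2/8}\rangle$ is at most $1/\delta$ times the right-hand side. On this event, (1) gives, for every $Q$,
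$$\frac k8\langle Q,G_S\rangle^2\le\Big\langle Q,\frac k8G_S^2\Big\rangle\le\mathsf D(Q\|P_S)+\log\frac{\sqrt2\,M(k,\epsilon)}\delta+\frac{k\epsilon^2}4.\qquad\square$$

For (3) we need the usual symmetrization bound, adapted to the weights $w_i$. Its short proof is in Appendix A.2.

**Lemma 2.** $\ \mathbb E\sup_hG_S(h)\le\overline{\mathfrak R}_{m,n}(\mathcal H)+\sqrt c$.

*Proof of Theorem 1.* Apply Theorem 2 with $k=\min\{m,n\}$ and $\epsilon=0$. Its event does not depend on $\alpha$. Given $S$, $T$ and $J$ of size $k$, form $U$ from $S$ by inserting $z_i'$ after $z_i$ for each $i\in J$, and pad it arbitrarily to length $m+n$. Every $S^I$ with $I\subseteq J$ is a subsample of $U$. So if $C$ is a smallest $\alpha$-cover for $U$ under $\mathsf D_\infty$, then $F_J(h)\le e^\alpha\sum_{P\in C}P(h)$. Summing over $h$ gives
$$M(k,0)\le e^\alpha\,\mathcal N(\alpha,m,n,\mathsf D_\infty),$$
which proves (2).

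For (3), note that $\langle Q,G_S\rangle\le\Phi(S):=\sup_hG_S(h)$. Changing one point of $S$ changes $\Phi$ by at most $1/m$, so McDiarmid's inequality and Lemma 2 give the claim. This is the textbook Rademacher argument [Mohri et al., 2018, Theorem 3.3]. □

## 4 Stable sample-dependent priors

We now use the discount in Definition 2.

**Definition 3.** *The priors are $(\epsilon,\gamma)$-stable if $P_S(E)\le e^\epsilon P_{S'}(E)+\gamma$ for every $E\subseteq\mathcal H$, whenever $S$ and $S'$ differ in one point.*

The case $\gamma=0$ is what AKKM call $\mathsf D_\infty$ sensitivity $\epsilon$, which they assume in Theorems 4 and 5. The general case is the condition $\mathsf D^\gamma_\infty(P_S\|P_{S'})\le\epsilon$ of their Theorem 6.

**Theorem 3.** *Let the priors be $(\epsilon,\gamma)$-stable, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ satisfies*
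$$\langle Q,G_S\rangle\le\sqrt{\frac8m\Big(\mathsf D(Q\|P_S)+\log\frac{\sqrt2\,(1+2^m\gamma)}{\delta}\Big)+2\epsilon^2}.\tag{6}$$

*Proof.* By Theorem 2 with $k=m$, it suffices to show that $M(m,\epsilon)\le1+2^m\gamma$. Put $p_I=e^{-\epsilon|I|}P_{S^I}$. For nonempty $I$, let $I^-$ be $I$ without its largest element. Stability, applied to the set $E=\{h:p_I(h)>p_{I^-}(h)\}$, gives
$$\sum_h\big(p_I(h)-p_{I^-}(h)\big)_+\le\gamma.$$
Telescoping along each chain $I,I^-,\dots,\emptyset$ shows that, pointwise,
$$F_{[m]}=\max_Ip_I\le P_S+\sum_{I\ne\emptyset}(p_I-p_{I^-})_+.$$
Summing over $h$ completes the proof. □

Appendix B checks that (6) implies AKKM's Theorems 4, 5 and 6. It needs no lower bound on $P_S(h)$ and has no Rademacher term.

## 5 Conclusion

AKKM's infinite-Rényi covering bound and their refined stability bounds come from estimating one quantity, the mass of an envelope of the priors. Inequality (4) turns either estimate into a PAC-Bayes guarantee. Their $\ell_1$ bound follows from uniform convergence, because the coefficient of the Rademacher complexity in it is bounded below by a constant.

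## Broader Impact

This work simplifies the proofs of existing guarantees, which may make them easier to verify and teach. It introduces no algorithm or data.

## A Proofs of results in Section 3

### A.1 Explicit form of AKKM's Theorem 1

Put $D=\max\{\mathsf D(Q\|P_S),2\}$, $K=c^3mn$ and
$$r=3\sqrt{c\log\tfrac{4D}\delta}+2\sqrt{K\log\tfrac{8eD}\delta}.$$
AKKM's inequalities (9) and (10) bound the gap by the infimum over $\alpha\ge0$ of, respectively,
$$\sqrt{2K\big(2D+\alpha+\log\mathcal N(\alpha,m,n,\mathsf D_\infty)\big)}+r,\tag{7}$$
$$2(2\sqrt D+\alpha)\,\widetilde{\mathfrak R}_{m,n}(\mathcal H)+\sqrt{2K\log\mathcal N(\alpha,m,n,\ell_1)}+r.\tag{8}$$

Since $c^2mn=(m+n)^2/(mn)\ge4$, we have $1/\min\{m,n\}\le c\le K/4$. The right-hand side of (2) is therefore at most
$$\sqrt{2K\big(D+\alpha+\log\mathcal N(\alpha,m,n,\mathsf D_\infty)\big)}+\sqrt{8c\log\tfrac{\sqrt2}\delta},$$
which is at most (7).

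In (3), the first term is at most $\widetilde{\mathfrak R}_{m,n}(\mathcal H)$. Each of the other two is at most $\sqrt{c\log(4D/\delta)}$, because $\log(4D/\delta)\ge\max\{1,\log(1/\delta)\}$. So the right-hand side of (3) is at most (8). □

### A.2 Proof of Lemma 2

We compare a fixed split of the sample with a binomial one. Foster et al. [2019] make such a comparison for each fixed supersample, whereas we need it only in expectation. For $0\le j\le m+n$, let
$$\varphi(j)=\mathbb E\sup_h\Big(\frac1n\sum_{i=j+1}^{m+n}L(h,z_i)-\frac1m\sum_{i=1}^{j}L(h,z_i)\Big).$$
Jensen's inequality over the last $n$ points gives $\mathbb E\sup_hG_S(h)\le\varphi(m)$. Moving one point from one sum to the other shows that $|\varphi(j+1)-\varphi(j)|\le c$.

Let $B$ be the number of negative weights $w_i$. It is binomial, with mean $m$ and variance $mn/(m+n)=1/c$. Since the $z_i$ are exchangeable, $\overline{\mathfrak R}_{m,n}(\mathcal H)=\mathbb E\varphi(B)$. Hence
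$$\varphi(m)\le\mathbb E\varphi(B)+c\,\mathbb E|B-m|\le\overline{\mathfrak R}_{m,n}(\mathcal H)+\sqrt c.\qquad\square$$

### A.3 General hypothesis sets

Fix $J$ and an orbit of $(S,T)$ under the exchanges $\tau_i$, $i\in J$. The orbit is finite, and the measure $\nu=\sum_{I\subseteq J}P_{S^I}$ is the same at all of its points. Read $P_{S^I}(h)$ as a density with respect to $\nu$, and $\sum_h$ as $\int d\nu$.

Lemma 1 uses only invariance under these exchanges, so it holds for the uniform distribution on the orbit. Integrating against $\nu$ shows that the orbit average of $\langle P_S,e^{X_J^2/(8k)}\rangle$ is at most $\sqrt2e^{k\epsilon^2/4}M(k,\epsilon)$. Averaging over orbits and over $J$ gives the bound (5).

The mass of the envelope does not depend on the dominating measure. Our two estimates of it each involve finitely many distributions, so they apply unchanged to densities.

## B Proofs of results in Section 4

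We compare (6) with the explicit forms of AKKM's Theorems 4, 5 and 6, given in their Appendices B.2–B.4. Write $\delta$ for the failure probability in all three. After nonnegative terms are dropped, each of their bounds on the gap is at least
$$2\sqrt{\frac{4D}m+2\epsilon^2}+\sqrt{\frac8m\log\frac{4D}\delta}.\tag{9}$$
If $\gamma\le2^{-m}$, the right-hand side of (6) is at most
$$\sqrt{\frac{8D}m+2\epsilon^2}+\sqrt{\frac8m\log\frac{2\sqrt2}\delta},$$
which is at most (9). Taking $\gamma=0$ proves their Theorems 4 and 5, including the constants.

Their Theorem 6 assumes $\gamma\le C_0e^{-16m}\epsilon/m^2$ for a constant $C_0$. We may suppose $\epsilon\le1$, since otherwise (9) exceeds $1$. Then $2^m\gamma\le2e^{-16}C_0$. If $C_0\le10^6$, this is at most $1$, and the comparison above gives their explicit bound. For any other constant $C_0$, we have $\log(1+2^m\gamma)=O(1)$, which is absorbed by the $O(\cdot)$ in the statement of their theorem. □
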